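# Asymptotically Tight Bounds for Filtering Undesirable Flows with Bottlenecks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polevoy, Trajanovski, Grosso and de Laat approximate Bad Flow Filtering with bottlenecks within $b(k+1)$, where a good flow intersects at most $k$ other good flows and meets at most $b$ bad flows on an edge. We determine how far this ratio can be improved when each bad flow intersects at most $d$ good flows, treating $b,k,d$ as constants. For fixed $b$ and $d/k\to\infty$, the best expected ratio of a randomized polynomial-time algorithm is
$$(1\pm o(1))\;b(k+1)\cdot\min\Big\{1,\;b\Big(1-\frac{\ln (k+1)}{\ln d}\Big)\Big\},$$
unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For $b\ge2$ and large $k$, the ratio $b(k+1)$ thus becomes asymptotically optimal at $d=k^{b/(b-1)}$. For arbitrary $k$ and $d$, we determine the best ratio up to a factor $O(b^2)$. The lower bounds use the recent Unique Games Theorem and hold for unit weights and values. The upper bounds allow arbitrary weights, values and capacities.

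**Keywords:** flow, filter, MMSA, unique games, approximation threshold, semidefinite programming

## 1 Introduction

An operator facing a denial of service attack wants to restore the legitimate traffic while spending as little as possible on filtering. Polevoy et al. [18] call this problem Bad Flow Filtering. For instances where every good flow has a bottleneck (BBFF), they give a $b(k+1)$-approximation and show that their analysis of it is tight. This leaves open whether another algorithm can do better.

With no further restriction, known results already give a negative answer. Take a $b(k+1)$-uniform hypergraph and turn its vertices into bad flows. Split each hyperedge into $k+1$ blocks of $b$ vertices, and let each block obstruct one of $k+1$ good flows that share a bottleneck. Feasible solutions are then vertex covers, which are hard to approximate within $b(k+1)-\varepsilon$ [14, 17].

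However, this argument needs bad flows that interfere with a great deal of traffic. If each bad flow intersects at most $d$ good flows, the greedy set cover algorithm approximates these instances within $1+\ln d$. So $d$ has to be exponential in $bk$. We ask what happens for smaller $d$.

Throughout the paper, we write
$$q=k+1,\qquad m=\min\{q,d\},\qquad \lambda=\frac{\max\{q,d\}}{m},\qquad \beta=\frac{\ln(e\lambda)}{\ln(e\lambda m)} .$$
For fixed $b$ and $d/q\to\infty$, we prove that the approximation threshold is asymptotic to
$$\Psi=b(k+1)\min\{1,b\beta\}.$$
In this regime, $\beta$ is asymptotic to $1-\ln q/\ln d$. For all $b,k,d\ge1$, the threshold lies between $m\beta/60$ and $O(b^2m\beta)$. The lower bounds are NP-hardness results. The upper bounds hold in expectation, for algorithms that are polynomial when $b$ and $k$ are fixed.

*Example 1.* Let $b=2$ and let $k$ be large, so that [18] guarantees a ratio of about $2k$. For $d=k^2$, this is asymptotically optimal. For $d=k^{3/2}$, the best ratio is about $4k/3$. For $d=k$, it is $\Theta(k/\log k)$.

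Section 2 describes the model, and Section 2.1 collects the analytic tools. Section 3 proves the lower bounds. Section 4 matches them by rounding a semidefinite program, and Section 5 concludes.

### 1.1 Related Work

The closest work is [18]. Its hardness result comes from Minimum Monotone Satisfying Assignment (MMSA) [8] and is stated in terms of the size of the network. MMSA of depth 3 is equivalent to Red-Blue Set Cover. Chlamtáč, Makarychev and Vakilian [7] approximate these problems within factors that also depend on the input size.

When $b=k=1$, BBFF contains MIN SAT with clauses of length $d$. That problem has a $2(1-2^{-d})$-approximation [3], improved in [2] for $d=2,3$. For vertex cover, degree bounds allow better ratios through semidefinite programming [12], with matching hardness on graphs [1]. We know of no earlier result that determines the dependence of BBFF on $d$.

Our reduction uses the long code framework of [13] and Mossel's Gaussian bounds [15]. Varying a bias so as to combine Russo's formula with Friedgut's theorem is an idea from the vertex cover reductions of Dinur and Safra [9] and Khot and Regev [14]. Here the two methods must work on the same coordinates, with a different junta for each good flow. Lemma 2(ii) makes this possible, and it is responsible for the second factor $b$ in $\Psi$.

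Our algorithm thresholds Gaussian projections, as in [6, 12]. Its passage to a residual demand follows the knapsack cover idea of [5].

## 2 Model

We use the model of [18]. A directed network has edge set $E$ and capacities $c(e)$. Each flow $f$ has a fixed path $P(f)$, and two flows *intersect* if their paths share an edge. A bad flow $f\in BF$ has a value $\mathrm{val}(f)$ and a weight $w(f)$. Filtering a set $S\subseteq BF$ leaves the residual capacities
$$\mathrm{res}_S(e)=c(e)-\sum_{f\in BF\setminus S:\ e\in P(f)}\mathrm{val}(f)\ \ge 0 .$$
The good flows may take any nonnegative values that respect these capacities. The set $S$ is *feasible* if they can reach the same total value as when $S=BF$. We seek a feasible set of minimum weight.

**Definition 1 ([18]).** A *bottleneck* of a good flow $g$ is a set of edges of $P(g)$ with two properties. First, every good flow that intersects $g$ contains all of these edges. Second, for every $S$ and every edge $e'$ that $g$ shares with another good flow, some edge $e$ of the set has $\mathrm{res}_S(e)\le \mathrm{res}_S(e')$. In *BBFF*, every good flow has a bottleneck. In its special case *UIBFF*, all the other good flows that intersect a good flow $g$ share the same set of edges with $g$.

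**Definition 2.** $\mathrm{BBFF}(b,k,d)$ consists of the BBFF instances in which

- every edge of a good flow carries at most $b$ bad flows,
- every good flow intersects at most $k$ other good flows, and
- every bad flow intersects at most $d$ good flows.

We will often use the following consequences of the definition of $\beta$:
$$\beta\ln m=(1-\beta)\ln(e\lambda),\qquad 1/\beta\le 1+\ln m. \tag{1}$$

Bottlenecks give feasibility a simple form.

**Lemma 1.** *The good flows of an instance of $\mathrm{BBFF}(b,k,d)$ split into groups $C$ of size at most $q$, with targets $M_C$, such that $S$ is feasible if and only if*
$$\sum_{g\in C}h_g(S)\ge M_C\quad\text{for every group }C. \tag{2}$$
*Here $h_g=\min_{e\in P(g)}h_{g,e}$. Each $h_{g,e}(S)$ is nonnegative, nondecreasing and efficiently computable, and depends only on which bad flows through $e$ belong to $S$.*

*Proof.* A good flow that intersects another one has a nonempty bottleneck, so its neighbors intersect one another. The components of the intersection graph of the good flows are therefore cliques. These are the groups.

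Call an edge *common* if the whole group uses it. Call it *private* if it is not common and just one good flow uses it. By the bottleneck property, the capacity constraints of the remaining edges follow from those of the common edges. The maximum total value of $C$ is thus
$$\min\Big\{\min_{e\text{ common}}\mathrm{res}_S(e),\ \sum_{g\in C}\ \min_{e\in P(g)\text{ private}}\mathrm{res}_S(e)\Big\},$$
where an empty minimum is infinite. Let $M_C$ be this number for $S=BF$. Define $h_{g,e}(S)$ to be $M_C\cdot\mathbf 1[\mathrm{res}_S(e)\ge M_C]$ on common edges, $\mathrm{res}_S(e)$ on private edges, and $M_C$ on the others. Then (2) says exactly that every group attains $M_C$. ∎

### 2.1 Analytic Tools

Let $Q(t)$ be the probability that a standard normal variable exceeds $t$. We have $Q(t)\le e^{-t^2/2}$ for $t\ge0$, and $\ln(1/Q(t))\sim t^2/2$ as $t\to\infty$.

Let $Z,X$ be standard normal variables with correlation $r\in[0,1]$. Consider an event of probability $\mu$ determined by $Z$ and an event of probability $\nu$ determined by $X$. The probability $P$ that both occur satisfies
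$$P-\mu\nu\le r\sqrt{\mu\nu}, \tag{3}$$
$$P\le \mu^{1/2}\nu^{1/(1+r^2)}, \tag{4}$$
$$P\ge\mu^{1/s}\nu^{1/s'}\quad\text{if } s,s'\in(0,1)\text{ and } r^2\le(1-s)(1-s'). \tag{5}$$
Inequality (3) follows from the Hermite expansion. Inequalities (4) and (5) are hypercontractivity and reverse hypercontractivity [4, 16]. We write $\Gamma_r(\mu,\nu)$ for $P$ when the events are a lower tail of $Z$ and an upper tail of $X$.

On a finite product probability space, the noise operator $T_\rho$ averages a function over resampling each coordinate independently with probability $1-\rho$. The influence $\mathrm{Inf}_i(F)$ is the expected variance of $F$ in coordinate $i$. For $F$ with values in $[0,1]$, we have $\sum_i\mathrm{Inf}_i(T_{1-\gamma}F)\le1/\gamma$. The constants in the next three facts do not depend on the dimension $R$.

**Fact 1** ([15, Theorem 1.14 and Proposition 1.15]). For all $\alpha,\delta>0$ and $r<1$, there is $\tau>0$ with the following property. Let $(x_i,z_i)$, $i\in[R]$, be independent samples from a finite distribution whose nonzero atoms have probability at least $\alpha$ and whose maximal correlation is at most $r$. If $U(z),O(x)\in[0,1]$ and $\min\{\mathrm{Inf}_i(U),\mathrm{Inf}_i(O)\}\le\tau$ for all $i$, then $\mathbb E[UO]\ge\Gamma_r(\mathbb EU,\mathbb EO)-\delta$.

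**Fact 2** ([16, Chapter 10]). For all $p,\rho\in(0,1)$, there is $s>2$ such that $\|T_\rho F\|_s\le\|F\|_2$ for every real function $F$ on the $p$-biased cube $\{0,1\}^R$.

**Fact 3** (Russo's formula and Friedgut's theorem [11]; see also [9]). Let $W$ be a nondecreasing Boolean function on the $\varphi$-biased cube. Its expected number of pivotal coordinates is $\frac{d}{d\varphi}\mathbb E_\varphi W$. Suppose that this number is at most $N$ and that $\varphi$ lies in a compact interval $I\subset(0,1)$. Then $W$ agrees, with probability at least $1-\delta$, with a Boolean function of at most $J(N,\delta,I)$ coordinates.

## 3 Hardness

**Theorem 1.** *The following hold even for UIBFF instances whose bad flows all have weight 1 and value 1.*

*(a) For every $b\ge1$ and $\varepsilon>0$, there is $\lambda_0$ such that, for all $k\ge1$ and $d\ge\lambda_0(k+1)$, approximating $\mathrm{BBFF}(b,k,d)$ within $(1-\varepsilon)\Psi$ is NP-hard.*

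*(b) For all $b,k,d\ge1$ with $m\beta\ge60$, approximating $\mathrm{BBFF}(b,k,d)$ within $m\beta/60$ is NP-hard.*

We reduce from Unique Games.

**Definition 3.** A *unique game* consists of a bipartite graph and a permutation $\pi_{uv}$ of $[R]$ for every edge from a left vertex $u$ to a right vertex $v$. A labeling $\sigma$ of the vertices by $[R]$ satisfies this edge if $\sigma(u)=\pi_{uv}(\sigma(v))$. The *value* of the game is the largest fraction of edges that a labeling satisfies.

**Fact 4** (Unique Games Theorem [17, Theorem 1.1 and Lemma A.1]; see also [10, Appendix A]). For all $\eta,\zeta\in(0,1/2)$, there is $R$ such that distinguishing value at least $1-\eta$ from value at most $\zeta$ is NP-hard, even on simple graphs with equal left degrees.

This is our only use of the preprint [17]. Both parts of Theorem 1 will follow from one explicit bound.

**Proposition 1.** *Let $b,k,d\ge1$, $\theta\in(1/q,1)$, $\mu\in(0,1)$ and $K>0$, and put $r=\sqrt{\theta/b}$. On UIBFF instances with unit weights and values, it is NP-hard to approximate $\mathrm{BBFF}(b,k,d)$ within any constant smaller than*
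$$bq\theta\,(1-e^{-K})\min\Big\{1-\mu,\ \frac{d\,\Gamma_r(\mu,1/q)}{bK}\Big\}.$$

We first set up the distributions that the reduction uses. By continuity, we may assume that $\theta$ is rational. Put $p=1/(bq\theta)$, so that $1/(bq)<p<1/b$. Define a distribution $D_\varphi$ of pairs $(x,z)\in\mathbb Z_q\times\{0,1\}$ by taking $x$ uniform and
$$\Pr[z=1\mid x]=\begin{cases}\varphi&\text{if }x=0,\\ (qp-\varphi)/(q-1)&\text{otherwise.}\end{cases}$$
Then $\Pr[z=1]=p$, whatever $\varphi$ is. Since $z$ is binary, the squared maximal correlation of $D_\varphi$ is
$$\frac{\mathrm{Var}(\mathbb E[z\mid x])}{\mathrm{Var}(z)}=\frac{(\varphi-p)^2}{(q-1)p(1-p)}.$$
Let $y=1-1/(q\theta)$, which is smaller than $(q-1)/q$. At $\varphi=1/b$, we have $\varphi-p=y/b$ and $1-p\ge y$. The squared correlation is then at most $yq\theta/(b(q-1))<r^2$.

If $b\ge2$, we can therefore fix an interval $I=[1/b,\varphi^*]$ of positive length and a number $\alpha>0$ such that, for all $\varphi\in I$, the correlation is at most $r$ and every pair $(x,z)$ has probability at least $\alpha$. If $b=1$, let $I=\{1\}$ and let $\alpha$ be the smallest nonzero probability in $D_1$.

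Let $F$ be a $[0,1]$-valued function on the $p$-biased cube or on the uniform space $\mathbb Z_q^R$. Given $\gamma,\tau>0$, define its *list*
$$\Lambda(F)=\{i:\mathrm{Inf}_i(T_{1-\gamma}F)>\tau\}.$$
A list has at most $L=1/(\gamma\tau)$ elements.

**Lemma 2.** *For every $\delta>0$ and integer $J$, there are $\gamma,\tau>0$ such that the following hold for all $R$, all $\varphi\in I$ and all $U:\{0,1\}^R\to[0,1]$, where $(x,z)\sim D_\varphi^R$.*

*(i) If $O:\mathbb Z_q^R\to[0,1]$ and $\Lambda(O)\cap\Lambda(U)=\emptyset$, then $\mathbb E[U(z)O(x)]\ge\Gamma_r(\mathbb EU,\mathbb EO)-\delta$.*

*(ii) Let $b\ge2$. For each $x$, let $W_x:\{0,1\}^R\to\{0,1\}$ depend only on a set $J_x$ of at most $J$ coordinates. Then*
$$\mathbb E_x\Big[\mathbf 1[J_x\cap\Lambda(U)=\emptyset]\cdot\big|\mathrm{Cov}(U(z),W_x(z)\mid x)\big|\Big]\le\delta .$$

*Proof.* Decreasing $\gamma$ or $\tau$ only enlarges the lists, so we may treat the two parts separately.

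(i) The Efron–Stein decompositions satisfy $\mathbb E[UO]=\sum_{A\subseteq[R]}\mathbb E[U_AO_A]$ and $|\mathbb E[U_AO_A]|\le r^{|A|}\|U_A\|_2\|O_A\|_2$ [15, Section 2]. Applying $T_{1-\gamma}$ to both functions therefore changes $\mathbb E[UO]$ by at most
$$\max_j r^j\big(1-(1-\gamma)^{2j}\big)\le \frac{2\gamma}{1-r}.$$
Choose $\gamma$ to make this at most $\delta/2$, and apply Fact 1, with error $\delta/2$, to the smoothed functions.

(ii) Let $\partial_iU=U|_{z_i=1}-U|_{z_i=0}$, let $\partial_A=\prod_{i\in A}\partial_i$, and put $a_A(x)=\mathbb E[\partial_AU(z)\mid x]$. Given $x$, the bits of $z$ are independent. In the Fourier basis of this conditional distribution, the coefficient of $U$ at $A$ is $a_A(x)$ times a product of standard deviations of bits. Its absolute value is thus at most $|a_A(x)|$. The coefficients of $W_x$ have absolute value at most 1 and vanish unless $A\subseteq J_x$.

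Let $\mathcal A$ be the family of nonempty sets of size at most $J$ that avoid $\Lambda(U)$. By Plancherel's identity, the expectation in (ii) is at most
$$2^J\,\mathbb E_x\max_{A\in\mathcal A}|a_A(x)|. \tag{6}$$

Both conditional probabilities of each bit $z_i$ are at least $\alpha$. We can therefore generate $z$ from $x$ by first drawing a string $z'$ and then, independently with probability $\alpha$, replacing each bit by a fresh $p$-biased bit. The string $z'$ is itself $p$-biased, and $a_A(x)=\mathbb E[(T_{1-\alpha}\partial_AU)(z')\mid x]$. Put $\rho=\sqrt{1-\alpha}$ and take $s>2$ from Fact 2. Jensen's inequality and Fact 2 give
$$\|a_A\|_s\le\|T_\rho T_\rho\partial_AU\|_s\le\|T_\rho\partial_AU\|_2=:n_A .$$
In terms of the $p$-biased Fourier coefficients of $U$, for $|A|\le J$,
$$n_A^2\le N\sum_{B\supseteq A}\rho^{2|B|}\hat U(B)^2,\qquad\text{where } N=\big(\rho^2p(1-p)\big)^{-J}.$$
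Choose $\gamma\le1-\rho$. Every $A\in\mathcal A$ contains a coordinate outside $\Lambda(U)$, so $n_A^2\le N\tau$. Moreover,
$$\sum_{A\in\mathcal A}n_A^2\le N\max_j\,(j+1)^J\rho^{2j}=:N'.$$
Hence (6) is at most
$$2^J\Big(\sum_{A\in\mathcal A} n_A^s\Big)^{1/s}\le2^J\big(N'(N\tau)^{(s-2)/2}\big)^{1/s},$$
which is at most $\delta$ when $\tau$ is small. ∎

*Proof of Proposition 1.* Fix a small $\delta>0$. Let $J=J(2/(\delta|I|),\delta,I)$ as in Fact 3 if $b\ge2$, and let $J=0$ if $b=1$. Take $\gamma,\tau$ from Lemma 2. Then choose $\eta\le\delta/d$ and $\zeta\le\delta/(L(L+J))$, and take a unique game from Fact 4. Its alphabet size $R$ is a constant.

If $b\ge2$, fix a finite set $I_0\subset I$ of rationals over which $\frac d{d\varphi}\mathbb E_\varphi W$ has average at most $2/|I|$, for every nondecreasing Boolean function $W$ of at most $R$ variables. A fine enough grid works, because there are finitely many such functions and each derivative is continuous with integral at most 1. If $b=1$, let $I_0=\{1\}$.

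**Good flows.** Create a good flow $g_{v,x}$ for every right vertex $v$ and every $x\in\mathbb Z_q^R$. The $q$ flows $g_{v,x+(t,\dots,t)}$, $t\in\mathbb Z_q$, form a group. They share one edge of capacity 1, which carries no bad flow.

**Bad flows.** Consider the following experiment.

1. Choose a uniform left vertex $u$ and a $p$-biased string $z\in\{0,1\}^R$. For a neighbor $v$ of $u$, define $z^v$ by $z^v_i=z_{\pi_{uv}(i)}$.
2. Independently for $j=1,\dots,d$, choose a uniform neighbor $v_j$ of $u$ and a uniform $\varphi_j\in I_0$. Draw $x^j$ from $D_{\varphi_j}^R$ conditioned on the second component being $z^{v_j}$.

The left degrees are equal, and the other probabilities are rational constants. We can thus realize the experiment on a uniform sample space of polynomial size. Create one bad flow of weight and value 1 for each sample point. For each $j$, we say that this flow is *attached* to $g_{v_j,x^j}$ with *pattern* $z^{v_j}$.

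**Private edges.** Let $Z(x)=\{i:x_i=0\}$. Consider any nonempty set $B$ of at most $b$ bad flows attached to $g_{v,x}$ such that, for each $i\in Z(x)$, at least one of their patterns has a 1 at $i$. For every such $B$, create an edge of capacity $|B|$ that is used exactly by $g_{v,x}$ and the flows of $B$.

All these edges are vertex-disjoint. Each flow traverses its edges in some order, moving from one to the next along a fresh two-edge path of capacity 1. A flow with no edges receives a fresh edge of capacity 1.

The result is a UIBFF instance of polynomial size in $\mathrm{BBFF}(b,k,d)$. Call a good flow *open* if each of its sets $B$ contains a filtered flow. An open flow can take the value 1, and any other good flow is forced to 0. So a solution is feasible exactly when every group has an open flow. We measure cost as the fraction of bad flows filtered.

**Completeness.** Let $\sigma$ satisfy at least a $1-\eta$ fraction of the edges. Filter a bad flow if $z_{\sigma(u)}=1$ or if one of its edges $(u,v_j)$ is violated. The cost is at most $p+d\eta\le p+\delta$.

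Every group contains a flow $g_{v,x}$ with $x_{\sigma(v)}=0$. Each of its sets $B$ contains a bad flow with $z^v_{\sigma(v)}=1$. For that bad flow, either $(u,v)$ is violated or $z_{\sigma(u)}=1$, so it is filtered. Hence $g_{v,x}$ is open.

**Soundness.** Suppose that the game has value at most $\zeta$, and fix a feasible solution. Let $O_v(x)$ indicate that $g_{v,x}$ is open, so that $\mathbb EO_v\ge1/q$.

We first describe the patterns that an open flow forces us to filter. If $g_{v,x}$ is not open, let $W_{v,x}\equiv0$. Otherwise, let $W_{v,x}(z)=0$ if some unfiltered flow attached to $g_{v,x}$ has a pattern that is coordinatewise at least $z$ on $Z(x)$, and let $W_{v,x}(z)=1$ if there is no such flow. This function is nondecreasing and depends only on the coordinates in $Z(x)$. An attached flow with pattern $z$ is filtered whenever $W_{v,x}(z)=1$.

Let $g_{v,x}$ be open. Color $Z(x)$ uniformly at random with $b$ colors. If $W_{v,x}$ vanished on the indicator vectors of all the color classes, then at most $b$ unfiltered flows would form one of the sets $B$, which is impossible. Each indicator vector is $1/b$-biased on $Z(x)$. By monotonicity, for every $\varphi\in I$ and $(x,z)\sim D_\varphi^R$,
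$$\mathbb E[W_{v,x}(z)\mid x]\ge O_v(x)/b. \tag{7}$$

Next, there are Boolean functions $\widetilde W_{v,x,\varphi}$, each depending on a set $J_{v,x,\varphi}$ of at most $J$ coordinates, such that
$$\mathbb E_{\varphi\in I_0}\Pr\big[W_{v,x}(z)\ne\widetilde W_{v,x,\varphi}(z)\mid x,\varphi\big]\le2\delta. \tag{8}$$
For $b\ge2$, Markov's inequality lets us apply Fact 3 to all but a $\delta$ fraction of $I_0$, and we use the zero function for the rest. For $b=1$, the string $z$ equals 1 on $Z(x)$ almost surely, so a constant function works.

Using the experiment above, define
$$H_u(z)=\Pr\big[W_{v_1,x^1}(z^{v_1})=1\mid u,z\big].$$
The $d$ attachments are independent given $u$ and $z$. Thus
$$\text{cost}\ \ge\ \mathbb E\big[1-(1-H_u(z))^d\big]\ \ge\ (1-e^{-K})\,\mathbb E\min\{1,dH_u(z)/K\}. \tag{9}$$

Choose $U_u:\{0,1\}^R\to[0,1]$ of mean $\mu$ that equals 1 where $H_u$ is below some threshold and 0 where $H_u$ is above it. If the threshold is at least $K/d$, then $dH_u/K\ge1$ on a set of measure at least $1-\mu$. Otherwise, $dH_u/K\le1$ on the support of $U_u$. In both cases,
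$$\mathbb E_z\min\{1,dH_u/K\}\ \ge\ \min\big\{1-\mu,\ (d/K)\,\mathbb E_z[U_uH_u]\big\}. \tag{10}$$

It remains to bound $\mathbb E_z[U_uH_u]$ from below. Fix an edge $(u,v)$, and identify the coordinates of its endpoints through $\pi_{uv}$. Let $\xi_{uv}$ be the probability, over uniform $\varphi\in I_0$ and $x$, that $\Lambda(U_u)$ meets $\Lambda(O_v)\cup J_{v,x,\varphi}$. Dropping subscripts and averaging over $\varphi$ and $(x,z)\sim D_\varphi^R$, we have
$$\begin{aligned}
\mathbb E[UW]&\ge\mathbb E[U\widetilde W]-2\delta&&\text{by (8)}\\
&\ge\mathbb E\big[\mathbb E[U\mid x,\varphi]\ \mathbb E[\widetilde W\mid x,\varphi]\big]-3\delta-\xi_{uv}&&\text{by Lemma 2(ii)}\\
&\ge\mathbb E[UO]/b-5\delta-\xi_{uv}&&\text{by (8) and (7)}.
\end{aligned}$$
For $b=1$, the second step holds because $\widetilde W$ is constant in $z$. It follows that
$$\mathbb E[UW]\ge\Gamma_r(\mu,1/q)/b-6\delta-\xi_{uv}. \tag{11}$$
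Indeed, Lemma 2(i) gives this when $\Lambda(U_u)$ and $\Lambda(O_v)$ are disjoint, and otherwise $\xi_{uv}=1$.

Now label each $u$ by a random element of $\Lambda(U_u)$. For each $v$, draw $\varphi$ and $x$, and label $v$ by a random element of $\Lambda(O_v)\cup J_{v,x,\varphi}$. Use an arbitrary label when a set is empty. The edge $(u,v)$ is satisfied with probability at least $\xi_{uv}/(L(L+J))$. Hence $\mathbb E\,\xi_{uv}\le L(L+J)\zeta\le\delta$.

The average of the left side of (11) over the neighbors $v$ of $u$ is $\mathbb E_z[U_uH_u]$. Combining (9)–(11),
$$\text{cost}\ \ge\ (1-e^{-K})\Big(\min\Big\{1-\mu,\frac{d\,\Gamma_r(\mu,1/q)}{bK}\Big\}-\frac{7d\delta}K\Big).$$
Since $\delta$ is arbitrarily small, comparing this with the completeness bound $p+\delta$ proves the proposition. ∎

*Proof of Theorem 1.* (a) Assume $\varepsilon\le1/10$, and take
$$\theta=(1-\varepsilon)^2\min\{1,b\beta\},\qquad\mu=\varepsilon,\qquad K=\ln(1/\varepsilon).$$
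Once $\ln(e\lambda)\ge10$, we have $q\beta\ge q/(1+0.1\ln q)\ge1.8$, so $\theta>1/q$.

Since $r^2\le(1-\varepsilon)^2\beta$, we may apply (5) with $s=\varepsilon$ and $s'=1-(1-\varepsilon)\beta$. By (1),
$$(1/s'-1)\ln q\le(1-\varepsilon)\frac{\beta\ln q}{1-\beta}=(1-\varepsilon)\ln(e\lambda).$$
Therefore $d\,\Gamma_r(\varepsilon,1/q)\ge\varepsilon^{1/\varepsilon}\lambda^{\varepsilon}/e$, which exceeds $bK$ when $\lambda_0$ is large. The bound of Proposition 1 is then $(1-\varepsilon)^4\Psi$. Rescaling $\varepsilon$ gives (a).

(b) It suffices to treat $b=1$. Take $K=1$ and $\theta=r^2=\beta/2$, which exceeds $1/q$.

If $d\ge q$, take $\mu=1/2$. Inequality (5) with $s=1/2$ and $s'=1-\beta$, together with (1), gives $\Gamma_r(1/2,1/q)\ge1/(4ed)$. The bound of Proposition 1 is at least $q\beta(1-1/e)/(8e)>m\beta/60$.

If $d<q$, take $1-\mu=1/(16\lambda)$. We have $q^{r^2}\le(eq)^{\beta/2}=\sqrt{e\lambda}$. Applying (4) to the two upper tails,
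$$\frac1q-\Gamma_r(\mu,1/q)\le\frac1{4\sqrt\lambda}\cdot\frac{q^{r^2}}q\le\frac1{2q}.$$
The bound of Proposition 1 is at least $q\beta(1-1/e)/(32\lambda)>m\beta/60$. ∎

## 4 Approximation

We now match these lower bounds on instances with arbitrary weights, values and capacities.

Take the groups and functions of Lemma 1. A *blocker* of a pair $(g,t)$ is a set $B$ of bad flows, all passing through one edge of $g$, such that $h_g(BF\setminus B)<t$. A blocker has at most $b$ elements, and it remains a blocker when $t$ increases.

We have $h_g(S)\ge t$ if and only if $S$ meets every blocker of $(g,t)$. Indeed, missing a blocker gives $h_g(S)<t$ by monotonicity. Conversely, if $h_{g,e}(S)<t$, then the unfiltered flows through $e$ form a blocker.

A *profile* of a group $C$ is a tuple $\omega=(\omega_g)_{g\in C}$ with $\sum_g\omega_g\ge M_C$, in which each $\omega_g$ is a value of one of the functions $h_{g,e}$. A group has at most $(2^b|E|)^q$ profiles. We introduce a vector $\mathbf y_f$ for every bad flow and a vector $\mathbf x_\omega$ for every profile of every group. We minimize $\sum_fw(f)\|\mathbf y_f\|^2$ subject to the following constraints for each group $C$:
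$$\sum_\omega\|\mathbf x_\omega\|^2=1,\qquad\langle\mathbf x_\omega,\mathbf x_{\omega'}\rangle=0\quad(\omega\ne\omega'), \tag{12}$$
$$\sum_{f\in B}\langle\mathbf y_f,\mathbf x_\omega\rangle\ge\|\mathbf x_\omega\|^2\quad\text{for all }\omega,\ g\in C\text{ and blockers }B\text{ of }(g,\omega_g). \tag{13}$$

This is a relaxation. Given a feasible $S$, assign one fixed unit vector to the flows of $S$ and to the profiles $(h_g(S))_{g\in C}$, and assign zero to everything else. As usual, we ignore the arbitrarily small numerical error in solving the program.

By (12), the squared lengths define a probability distribution on the profiles of each group. For an event $A$ in this space, put $\mathbf x_A=\sum_{\omega\in A}\mathbf x_\omega$. Then $\langle\mathbf x_A,\mathbf x_{A'}\rangle=\Pr[A\cap A']$. When $\Pr[A]>0$, define
$$F(g,A)=\{f\in BF:\ f\text{ intersects }g\text{ and }\langle\mathbf y_f,\mathbf x_A\rangle\ge\Pr[A]/b\}.$$

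**Observation 1.** *If $\omega_g\ge t$ for all $\omega\in A$, then $h_g(F(g,A))\ge t$.*

*Proof.* For a blocker $B$ of $(g,t)$, sum (13) over $\omega\in A$. Since $|B|\le b$, some flow of $B$ belongs to $F(g,A)$. ∎

Call a group *satisfied* if the flows filtered so far fulfill its inequality in (2).

---

**ALGORITHM 1**, with parameters $\delta\in(0,1/2]$ and $K=8/\delta$.

1. Solve the semidefinite program.
2. For every good flow $g$, let $a_g$ be the largest number with $\Pr[\omega_g\ge a_g]\ge1/K$. Filter $F(g,\{\omega_g\ge a_g\})$.
3. For every unsatisfied group $C$ and every $g\in C$, define
$$X_g(\omega)=\frac{(\omega_g-a_g)_+}{\sum_{g'\in C}(\omega_{g'}-a_{g'})_+}.$$
Let $s_0$ be the largest number with $\Pr[X_g\ge s_0]\ge(1-\delta)/q$. For $j=0,1,\dots$, as long as $s_j>0$:

   (a) Create a *level* $\ell=(g,j)$, with $A_\ell=\{X_g\ge s_j\}$ and $p_\ell=\Pr[A_\ell]$.

   (b) Let $s_{j+1}$ be the largest number with $\Pr[X_g\ge s_{j+1}]\ge2p_\ell$.

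   (c) Put $\Delta_\ell=s_j-s_{j+1}$, and define $t_\ell$ by $Q(t_\ell)=Kp_\ell$.
4. **While** some group is unsatisfied, perform a *round*:

   (a) Draw a fresh standard Gaussian vector $\mathbf n$. A level $\ell$ *fires* if $\langle\mathbf n,\mathbf x_{A_\ell}\rangle>t_\ell\sqrt{p_\ell}$.

   (b) For every firing level $\ell=(g,j)$ of a group that was unsatisfied at the start of the round, filter $F(g,A_\ell)$.
5. **Return** the filtered flows.

---

After line 2, Observation 1 gives $h_g\ge a_g$ for all $g$. An unsatisfied group therefore has a positive residual demand $D=M_C-\sum_ga_g$. The denominator in line 3 is at least $D$, and $\sum_gX_g=1$. Since $\Pr[X_g>0]<1/K$, the levels are well defined and
$$(1-\delta)/q\le p_\ell<1/K. \tag{14}$$
The numbers $p_\ell$ at least double from one level of a flow to the next, so the sequence $s_j$ ends at 0.

**Lemma 3.** *Each round satisfies a given unsatisfied group with probability at least $1/2$.*

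*Proof.* Let $Y$ be the sum of $\Delta_\ell$ over the firing levels of the group. On $A_{(g,j)}$ we have $\omega_g\ge a_g+Ds_j$, and $s_j=\sum_{j'\ge j}\Delta_{(g,j')}$. Applying Observation 1 to the first firing level of each flow shows that the group is satisfied whenever $Y\ge1$.

For $t\in(s_{j+1},s_j]$, we have $\Pr[X_g\ge t]<2p_{(g,j)}$. Integrating over $t$ gives
$$\mathbb E\min\{X_g,s_0\}\le2\sum_j\Delta_{(g,j)}p_{(g,j)}.$$
Each $X_g$ exceeds its own $s_0$ with probability less than $(1-\delta)/q$. With probability at least $\delta$, none does, and then the truncated variables sum to 1. Hence $\mathbb EY=K\sum_\ell\Delta_\ell p_\ell\ge K\delta/2=4$.

The Gaussian projections of two levels have correlation $\Pr[A_\ell\cap A_{\ell'}]/\sqrt{p_\ell p_{\ell'}}$. By (3), their firing indicators have covariance at most $K\Pr[A_\ell\cap A_{\ell'}]$. Since $\sum_\ell\Delta_\ell\mathbf 1_{A_\ell}\le\sum_gX_g=1$,
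$$\mathrm{Var}\,Y\le K\,\mathbb E\Big(\sum_\ell\Delta_\ell\mathbf 1_{A_\ell}\Big)^2\le K\sum_\ell\Delta_\ell p_\ell=\mathbb EY.$$
Chebyshev's inequality gives $\Pr[Y<1]\le\mathbb EY/(\mathbb EY-1)^2\le4/9$. ∎

Thus the output is feasible, and the expected number of rounds is logarithmic in the number of groups. We turn to the cost.

**Theorem 2.** *For fixed $b$ and $k$, $\mathrm{BBFF}(b,k,d)$ has randomized algorithms with polynomial expected running time and the following expected ratios:*

*(a) $(1+\varepsilon)\Psi$, whenever $d\ge\lambda_0(k+1)$, where $\lambda_0$ depends only on $\varepsilon>0$;*

*(b) $O(b^2m\beta)$ for all $b,k,d\ge1$, with an absolute implied constant.*

*Proof.* We first derive a sufficient condition for Algorithm 1 to have ratio $\kappa b^2m\beta$, where $\kappa$ is a number with $\kappa m\beta\ge K$. It is enough that every bad flow $f$ be filtered with probability at most
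$$1/\sigma:=\kappa b^2m\beta\,\|\mathbf y_f\|^2.$$
This is immediate if $\mathbf y_f=0$ or $\sigma\le1$, so assume $1<\sigma<\infty$.

If $f\in F(g,A)$, then the cosine $r$ of the angle between $\mathbf y_f$ and $\mathbf x_A$ is positive, and
$$1\ge r^2\ge\frac{\Pr[A]}{b^2\|\mathbf y_f\|^2}=\kappa\sigma m\beta\Pr[A].$$
In particular, $\Pr[A]<1/K$, so line 2 does not filter $f$.

From now on, consider only the levels $\ell=(g,j)$ with $f\in F(g,A_\ell)$. They belong to at most $d$ good flows. Let $r_\ell$ be the corresponding cosine, and put $u_\ell=\kappa\sigma mp_\ell$. These numbers at least double along the levels of each good flow. By (1) and (14),
$$r_\ell^2\ge\beta u_\ell,\qquad\frac{(1-\delta)\kappa\sigma m}q\le u_\ell\le1+\ln m. \tag{15}$$

Let $Z=\langle\mathbf n,\mathbf y_f\rangle/\|\mathbf y_f\|$. For round $i$, define $z_i>0$ by $Q(z_i)=1/(4\sigma i^2)$, so that $e^{z_i^2/2}\le4\sigma i^2$. Put
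$$P_{i\ell}=\Pr[Z\le z_i\mid\ell\text{ fires}].$$
The probability that $Z>z_i$ in some round $i$ is less than $1/(2\sigma)$. By Lemma 3, a group is unsatisfied at the start of round $i$ with probability at most $2^{1-i}$. Independently of this, level $\ell$ fires in that round with probability $Kp_\ell=Ku_\ell/(\kappa\sigma m)$. By a union bound, it suffices to prove
$$\frac K{\kappa m}\sum_{i\ge1}2^{1-i}\sum_\ell u_\ell P_{i\ell}\le\frac12. \tag{16}$$

To bound $P_{i\ell}$, condition on the value of the normalized projection of a firing level $\ell$. The variable $Z$ is then normal, with mean at least $r_\ell t_\ell$ and variance $1-r_\ell^2$. For $y,z\ge0$ and $\eta\in(0,1)$, we have $(y-z)_+^2\ge(1-\eta)(y^2-z^2/\eta)$. So if $t_\ell\ge0$, every positive $V\ge1-r_\ell^2$ satisfies
$$P_{i\ell}\le\exp\Big(-\frac{(r_\ell t_\ell-z_i)_+^2}{2V}\Big)\le\exp\Big(-\frac{(1-\eta)(\beta u_\ell t_\ell^2-z_i^2/\eta)}{2V}\Big). \tag{17}$$

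**Part (a).** Assume $\varepsilon\le1/2$. If $b\beta\ge1-\varepsilon$, the algorithm of [18] has ratio $bq\le\Psi/(1-\varepsilon)$.

Otherwise, $\Psi=b^2q\beta$ and $1-\beta>\varepsilon$. By (1), $\ln q\ge\varepsilon\ln(e\lambda)$, so $q$ is large when $\lambda_0$ is large. Run Algorithm 1 with $\delta=\varepsilon$, and take $\kappa=(1+\varepsilon)/(1-\varepsilon)^3$. For large $q$, we have $\kappa q\beta\ge q/(1+\ln q)\ge K$, as required.

By (15), $Q(t_\ell)\le K(1+\ln q)/q$. For large $q$, this gives $t_\ell>0$ and $t_\ell^2\ge2(1-\varepsilon)\ln q$. Also by (15),
$$u'_\ell:=(1-\varepsilon)^2u_\ell\ge(1+\varepsilon)\sigma.$$
In particular, $r_\ell^2\ge\beta$. Apply (17) with $V=1-\beta$ and $\eta=\varepsilon$, and use (1):
$$\lambda P_{i\ell}\le\lambda\,(e\lambda)^{-u'_\ell}(4\sigma i^2)^{1/\varepsilon^2}\le\lambda^{-\varepsilon}e^{-u'_\ell}(4u'_\ell i^2)^{1/\varepsilon^2}.$$
Because the $u_\ell$ double, the sum of $\lambda u_\ell P_{i\ell}$ over the levels of one good flow is $O_\varepsilon(\lambda^{-\varepsilon}i^{2/\varepsilon^2})$. There are at most $d=\lambda m$ good flows to consider. The left side of (16) is therefore $O_\varepsilon(\lambda^{-\varepsilon})$, which is at most $1/2$ for large $\lambda_0$. The ratio is $\kappa\Psi$, and rescaling $\varepsilon$ gives (a).

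**Part (b).** If $d\ge q$ and $\beta>1/2$, the algorithm of [18] has ratio $bq\le2bm\beta$.

Otherwise, run Algorithm 1 with $\delta=1/2$ and $K=16$, and let $\kappa\ge32$ be a large absolute constant. By (1), $\kappa m\beta\ge K$. Since $1+\ln m\le2\sqrt m$, inequality (15) gives $Q(t_\ell)\le32/(\kappa\sigma\sqrt m)$. For large $\kappa$, we get $t_\ell>0$ and
$$t_\ell^2\ge\ln\frac1{Q(t_\ell)}\ge\tfrac12\ln(e\sigma m).$$

We claim that some $\lambda'\ge1$ satisfies
$$\beta\ln(e\sigma m)\ge\tfrac12\ln(e\lambda'),\qquad\text{and}\qquad\sigma d/m\le u_\ell\lambda'\ \text{ whenever }u_\ell\ge1. \tag{18}$$

- If $d\ge q$ and $\beta\le1/2$, take $\lambda'=\lambda$. The first inequality follows from (1). The second holds because (15) gives $u_\ell\ge16\sigma$.
- If $d<q$, take $\lambda'=\min\{\sigma,\lambda\}$. The function $y\mapsto\ln(ey)/\ln(eym)$ is nondecreasing for $y\ge1$, so $\beta\ge\ln(e\lambda')/\ln(e\lambda'm)$. This gives the first inequality. The second holds because $d=m$ and (15) gives $u_\ell\ge\sigma/\lambda$.

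For $u_\ell\ge16$, apply (17) with $V=1$ and $\eta=1/2$, and then (18):
$$\frac dmP_{i\ell}\le\frac dm\,4\sigma i^2(e\lambda')^{-u_\ell/16}\le4i^2u_\ell\,e^{-u_\ell/16}.$$
Levels with $u_\ell<16$ occur only when $d<q$, and then $(d/m)P_{i\ell}\le1$. Because the $u_\ell$ double, the sum of $(d/m)u_\ell P_{i\ell}$ over the levels of one good flow is $O(i^2)$. Summing over at most $d$ good flows, the left side of (16) is $O(1/\kappa)$. It is at most $1/2$ when $\kappa$ is a large enough constant. ∎

Theorems 1 and 2 together show where the ratio of [18] becomes optimal.

**Corollary 1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, fix $b$, and let $k\to\infty$. The infimum of the expected ratios achievable for $\mathrm{BBFF}(b,k,d)$ in randomized polynomial time is*

- *$\Theta(d)$, if $d=\lceil k^a\rceil$ for a fixed $0<a<1$;*
- *$\Theta(k/\log k)$, if $d=\Theta(k)$;*
- *$(1+o(1))\,bk\min\{1,b(1-1/a)\}$, if $d=\lceil k^a\rceil$ for a fixed $a>1$.*

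*In particular, for $d=\lceil k^a\rceil$, the ratio $b(k+1)$ is optimal up to a factor $1+o(1)$ if and only if $b\ge2$ and $a\ge b/(b-1)$.*

*Proof.* In the three cases, $\beta\to1-a$, $\beta=\Theta(1/\log k)$ and $\beta\to1-1/a$, respectively. ∎

## 5 Conclusion

How far the ratio $b(k+1)$ can be improved depends on the number $d$ of good flows that one bad flow intersects. For fixed $b$, we have determined the threshold up to a factor $1+o(1)$ when $d/k\to\infty$, and up to a constant factor for all $k$ and $d$. For $b\ge2$ and large $k$, taking $d=k^{b/(b-1)}\le k^2$ already rules out any constant-factor improvement, whereas the reduction from hypergraph vertex cover needs exponential $d$.

Two questions remain. We have not determined the leading constant when $d=O(k)$. Also, our semidefinite program has size exponential in $k$, and it would be useful to obtain the same ratios in time polynomial in all the parameters.
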